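\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Enc}{\mathcal{E}_\varepsilon}
\newcommand{\Dec}{\mathcal{D}_\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Riemannian Autoencoders without Remainder:\\ A Short Proof of the Reconstruction Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian autoencoders extend principal component analysis to Gaussian densities that have been deformed by a diffeomorphism. The main theorem of Diepeveen, Batzolis, Shumaylov and Sch\"onlieb bounds their mean squared reconstruction error by $\varepsilon C_\varphi \tr(A)+o(\varepsilon)$ when at most a fraction $\varepsilon$ of the latent variance is discarded. We give a proof that consists of the mean value inequality and one ratio of Gaussian integrals. It rests on the observation that the density can only increase along the geodesic from a point to its reconstruction. The proof gives the same constant $C_\varphi$, uses only first derivatives, and shows that the $o(\varepsilon)$ term can be deleted.
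\end{abstract}

\section{Introduction}

Many high-dimensional data sets are well described by a few non-linear coordinates \citep{fefferman}. Pullback geometry finds such coordinates by flattening the data with a diffeomorphism $\varphi$. Keeping only the important directions of the flattened data gives a \emph{Riemannian autoencoder} (RAE) \citep{pulling}, a non-linear counterpart of principal component analysis (PCA).

\citet{source} built an RAE from a deformed Gaussian density with latent covariance $A$. Their main theorem (Sec.~4 there) states that discarding at most a fraction $\varepsilon$ of $\tr(A)$ costs at most $\varepsilon C_\varphi\tr(A)+o(\varepsilon)$ in mean squared error, with an explicit constant $C_\varphi$. The framework has since been carried over to multimodal data \citep{iso,multimodal} and to corrupted data \citep{ambient}. The last of these works bounds the mean error of a related RAE when the Jacobian determinant is constant, again up to $o(\varepsilon)$.

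The only proof of the theorem that we know of is the original one \citep[App.~B]{source}, which has three stages. A two-parameter lemma first bounds an exponentially weighted moment of the error in the pullback distance, through a chain of nearly twenty steps that passes to latent space and back. Next, $\varphi^{-1}$ is Taylor expanded, and a second chain of estimates reduces the linear term to the lemma. Lastly, the expected Taylor remainder is absorbed into $o(\varepsilon)$. That remainder depends on second derivatives of $\varphi^{-1}$, which $C_\varphi$ does not control.

For a \emph{globally Lipschitz} decoder no expansion is needed. As \citet[Sec.~3.3]{leastvolume} show, the Lipschitz constant turns the variance of the discarded coordinates directly into an error bound. However, the theorem allows the derivative of $\varphi^{-1}$ to grow like the exponential of a quadratic, and it allows the latent variable to be non-Gaussian. This leads to the question we answer here: can the full theorem be proved as directly as the Lipschitz case?

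\subsection{Contributions}

It can, because a Lipschitz constant is needed only on the latent segment from a point to its projection. On that segment the assumed bound on the derivative is largest at the point itself.
\begin{itemize}
\item We turn this observation into a bound on the reconstruction error of every single point. This replaces the Taylor expansion, so there is no linear term to treat separately and no remainder to estimate.
\item We integrate the pointwise bound once and obtain the theorem with its original constant, without the $o(\varepsilon)$ term, for every $\varepsilon\in[0,1]$ and every $C^1$ diffeomorphism.
\end{itemize}
The first step is a localized form of the Lipschitz argument of \citet{leastvolume}; locally Lipschitz maps of random inputs also appear in the autoencoder error analysis of \citet{franco}. The second step compares the latent density with two rescaled Gaussians. That idea is due to \citet{source}, and we only shorten its execution. No result from these papers is used in the proof.

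\subsection{Outline}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:rae} recalls the autoencoder, states the bound and relates it to the original statement. Section~\ref{sec:conclusions} concludes, and Appendix~\ref{app:proof} contains the whole proof.

\section{Notation}
\label{sec:notation}

\textit{Norms and differentials.} We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm, $e^1,\dots,e^d$ for the standard basis of $\R^d$, and $D_y g$ for the differential of a map $g$ at $y$.

\smallskip\noindent
\textit{Mean value inequality.} If $g:\R^d\to\R^d$ is $C^1$, integrating its derivative along the segment $[y',y]$ gives
\begin{equation}
\|g(y')-g(y)\|_2\le \max_{z\in[y',y]}\|D_z g\|_2\;\|y'-y\|_2 .
\label{eq:mvi}
\end{equation}

\noindent
\textit{Gaussians.} Throughout, $A=\diag(a_1,\dots,a_d)$ with all $a_i>0$, and
\begin{equation}
\psi(y):=\tfrac12\, y^\top A^{-1}y=\sum_{i=1}^d \frac{y_i^2}{2a_i}.
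\label{eq:psi}
\end{equation}
For $s>0$, the function $e^{-s\psi}$ is $s^{-d/2}\det(2\pi A)^{1/2}$ times the density of $\mathcal N(0,A/s)$.

\section{Remainder-free error bound from unimodal probability densities}
\label{sec:rae}

We work in the setting of \citet[Sec.~4]{source}. The data follow a probability density
\begin{equation}
p(x)\propto e^{-\psi(\varphi(x))},
\label{eq:density}
\end{equation}
where $\varphi:\R^d\to\R^d$ is a diffeomorphism. Order the variances as $a_{i_1}\ge\dots\ge a_{i_d}$. Given $\varepsilon\in[0,1]$, let $d_\varepsilon$ be the least integer in $\{1,\dots,d\}$ with
\begin{equation}
\sum_{k>d_\varepsilon}a_{i_k}\le\varepsilon\tr(A),
\label{eq:tail}
\end{equation}
an empty sum being zero. The encoder $\Enc:\R^d\to\R^{d_\varepsilon}$ and decoder $\Dec:\R^{d_\varepsilon}\to\R^d$ are
\begin{equation}
\Enc(x):=\bigl(\varphi(x)_{i_k}\bigr)_{k\le d_\varepsilon},
\qquad
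\Dec(w):=\varphi^{-1}\Bigl(\sum_{k\le d_\varepsilon}w_k\,e^{i_k}\Bigr).
\label{eq:rae}
\end{equation}
Thus $\Dec\circ\Enc=\varphi^{-1}\circ P\circ\varphi$, where $P$ sets the coordinates $i_k$ with $k>d_\varepsilon$ to zero.

The distortion caused by $\varphi$ is measured by three constants in $(0,\infty]$. With $J(y):=|\det D_y\varphi^{-1}|$ and $\beta\ge0$, they are
\begin{equation}
C_{1,\beta}:=\sup_{y\in\R^d}\frac{\|D_y\varphi^{-1}\|_2^2}{e^{\beta\psi(y)}},\qquad
C_{2,\beta}:=\sup_{y\in\R^d}\frac{J(y)^{-1}}{e^{\beta\psi(y)}},\qquad
C_{3,\beta}:=\sup_{y\in\R^d}\frac{J(y)}{e^{\beta\psi(y)}}.
\label{eq:constants}
\end{equation}
Since $|\det D_x\varphi|=J(\varphi(x))^{-1}$, these are exactly the constants of \citet{source}, written in the variable $y=\varphi(x)$. The following bound is proved in Appendix~\ref{app:proof}.

\begin{theorem}
\label{thm:main}
Let $\varphi:\R^d\to\R^d$ be a $C^1$ diffeomorphism and let $p$ be a probability density given by \eqref{eq:psi} and \eqref{eq:density}. For any $\varepsilon\in[0,1]$, let $\Enc$ and $\Dec$ be as in \eqref{eq:rae}.

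Then,\footnote{If $C_\varphi=\infty$ there is nothing to prove: for $\varepsilon>0$ the bound is infinite, and for $\varepsilon=0$ we have $d_\varepsilon=d$ and the error is zero.}
\begin{equation}
\mathbb E_{X\sim p}\bigl[\|\Dec(\Enc(X))-X\|_2^2\bigr]\le\varepsilon\, C_\varphi\tr(A),
\label{eq:main}
\end{equation}
where
\begin{equation}
C_\varphi:=\inf_{\beta\in[0,\frac12)}\ \frac{C_{1,\beta}\,C_{2,\beta}\,C_{3,\beta}}{1-2\beta}\Bigl(\frac{1+\beta}{1-2\beta}\Bigr)^{d/2}.
\end{equation}
\end{theorem}

\begin{remark}
The original theorem is \eqref{eq:main} for smooth $\varphi$, with $o(\varepsilon)$ added on the right. Deleting this term matters. For fixed $\varphi$ and $A$, no coordinate is discarded once $\varepsilon<a_{i_d}/\tr(A)$, so a statement about the limit $\varepsilon\to0$ alone says nothing about an autoencoder that compresses. Inequality \eqref{eq:main} holds for each $\varepsilon$, $A$ and $\varphi$. It therefore gives the original theorem however the $o(\varepsilon)$ is read, including when $A$ and $\varphi$ vary with $\varepsilon$.
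\end{remark}

\begin{remark}
For $\varphi=\mathrm{id}$ we have $C_\varphi=1$ and recover the PCA bound, with equality in \eqref{eq:main} whenever there is equality in \eqref{eq:tail}. Positive $\beta$ is already needed for the banana example $\varphi(x)=(x_1-x_2^2/9,\,x_2)$ of \citet{source}. There $J=1$ and $\|D_y\varphi^{-1}\|_2$ grows linearly in $|y_2|$, so $\varphi^{-1}$ is not Lipschitz, yet all three constants are finite for every $\beta>0$.
\end{remark}

\begin{remark}
The proof follows the curve $\varphi^{-1}([Py,y])$ with $y=\varphi(x)$. This is the pullback geodesic between $x$ and its reconstruction, and we use that $p\ge p(x)$ along it. This fact is an instance of the geodesic convexity of $-\log p$ noted by \citet[Sec.~3]{source}, which their proof of the error bound does not exploit. We verify it directly from \eqref{eq:psi}.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

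We have shown that the RAE error bound requires no linearization. Reconstruction moves each point towards higher density, where the assumed control on $\varphi^{-1}$ only improves, and so the mean value inequality is enough. As a result, $\varepsilon C_\varphi\tr(A)$ bounds the whole error at every threshold, regardless of the higher derivatives of the diffeomorphism.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Fix $\beta\in[0,\frac12)$ for which the constants $C_j:=C_{j,\beta}$ in \eqref{eq:constants} are finite.

\paragraph{Auxiliary lemma}

\begin{lemma}
\label{lem:pointwise}
For every $y\in\R^d$,
\[
\|\varphi^{-1}(Py)-\varphi^{-1}(y)\|_2^2\le C_1\,e^{\beta\psi(y)}\,\|Py-y\|_2^2 .
\]
\end{lemma}

\begin{proof}
Every $z\in[Py,y]$ has $|z_i|\le|y_i|$ for all $i$, so $\psi(z)\le\psi(y)$. Hence $\|D_z\varphi^{-1}\|_2^2\le C_1e^{\beta\psi(z)}\le C_1e^{\beta\psi(y)}$ on this segment, and \eqref{eq:mvi} applies.
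\end{proof}

\paragraph{Proof of the theorem}

\begin{proof}
Substitute $x=\varphi^{-1}(y)$ in both the expectation and the normalizing constant of $p$. Use Lemma~\ref{lem:pointwise} and $J\le C_3e^{\beta\psi}$ in the numerator, and $J\ge C_2^{-1}e^{-\beta\psi}$ in the denominator:
\begin{align*}
\mathbb E_{X\sim p}\bigl[\|\Dec(\Enc(X))-X\|_2^2\bigr]
&=\frac{\int_{\R^d}\|\varphi^{-1}(Py)-\varphi^{-1}(y)\|_2^2\,e^{-\psi(y)}J(y)\,\mathrm dy}{\int_{\R^d} e^{-\psi(y)}J(y)\,\mathrm dy}\\[4pt]
&\le C_1C_2C_3\,\frac{\int_{\R^d}\|Py-y\|_2^2\,e^{-(1-2\beta)\psi(y)}\,\mathrm dy}{\int_{\R^d} e^{-(1+\beta)\psi(y)}\,\mathrm dy}\\[4pt]
&=C_1C_2C_3\,\Bigl(\frac{1+\beta}{1-2\beta}\Bigr)^{d/2}\sum_{k>d_\varepsilon}\frac{a_{i_k}}{1-2\beta}.
\end{align*}
The last line holds because $\|Py-y\|_2^2=\sum_{k>d_\varepsilon}y_{i_k}^2$ and $e^{-s\psi}$ is $s^{-d/2}\det(2\pi A)^{1/2}$ times the density of $\mathcal N(0,A/s)$. Applying \eqref{eq:tail} and taking the infimum over $\beta$ gives \eqref{eq:main}.
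\end{proof}

\end{document}
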